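\documentclass{article}
\usepackage{natbib,a4wide,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\step}[1]{\vspace{0.25em}\par\noindent\textsc{#1.~}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{Non-differentiability at the MLE and roots of the likelihood equations for piecewise linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The likelihood of a continuous two-phase linear regression has a corner at every design point. We ask how often the maximum likelihood estimator (MLE) of the break-point falls on one of them. For an i.i.d.\ design this probability converges to $1-p^2\in(0,1)$, where $p$ is the probability that an integrated compound Poisson process stays below a parabola. The number of roots of the likelihood equations converges to an explicit modified geometric law. In particular the probability that there is no root has a positive limit, which approaches $1/2$ when the signal is weak. The modes of the posterior density of the break-point have the same limit law as the local maxima of the likelihood. With positive limiting probability the usual linearisation algorithm cycles from every starting point, but all its cycles lie within $\Op(1/n)$ of the MLE.

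\noindent\textit{keywords:} piecewise regression; MLE; likelihood equations; posterior modes; persistence probability.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study a regression function made of two linear pieces which meet at an unknown break-point $u$. For $i=1,\ldots,n$, the response $X_i$ is related to a design point $t_i$ by
\begin{align}\label{eq:model}
X_i=\beta^\top z(t_i)+\gamma\,(t_i-u)\one\{t_i\le u\}+\xi_i .
\end{align}
The $\xi_i$ are independent $\mathcal N(0,\sigma^2)$ variables, and $z(t)$ consists of the first $d$ coordinates of $(1,t)$, where $d\in\{0,1,2\}$ is fixed.

For $d=0$ the right-hand piece vanishes. This is the model used by \citet{Launay} for the effect of temperature on electricity demand. The choice $d=1$ adds an unknown base load, and $d=2$ gives the classical two-phase regression.

The likelihood has a corner in $u$ at every $t_i$. Following \citet{Sylwester} and \citet{Feder}, \citeauthor{Launay} avoid the corners by deleting the observations in a shrinking window around the true break-point. In this \emph{pseudo-problem} the likelihood is almost surely differentiable at the MLE for all large $n$ (see the proof of their Proposition~4.1), so the MLE solves the likelihood equations. They then carry its limit law over to the full problem. We ask whether the differentiability carries over as well. \emph{Does the MLE of the full problem solve the likelihood equations, and do these equations have a solution at all?} The answer is not evident: the corners form a null set, but of the order of $\sqrt n$ of them lie within one standard error of the true value.

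It has been known since \citet{Hudson} that the fitted break-point can lie either on a design point or between two of them, and exact algorithms examine both cases \citep[see also][]{Hinkley}. The asymptotic normality results of \citet{Feder} and \citet{Hansen} concern the scale $n^{-1/2}$, at which the two cases cannot be told apart. \citet{Das} and \citet{Hahn} remove the corners by smoothing, and the latter point out that the widely used algorithm of \citet{Muggeo} lacks a theoretical study. We know of no limit theorem for the frequency of Hudson's two cases or for the number of roots.

Two results for other models are related to ours. \citet{Reeds} found a Poisson limit for the number of false maxima of the Cauchy location likelihood. Those maxima are caused by outliers, whereas ours are all efficient estimators. When the regression function is discontinuous, the log-likelihood has a compound Poisson limit at the scale $1/n$ around the true break-point \citep{Koul}. In model \eqref{eq:model} a compound Poisson process appears in the \emph{score}, around a random point whose distance from the true break-point is of order $n^{-1/2}$.

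We prove that each of our two questions is answered in the negative with a probability whose limit lies strictly between $0$ and $1$. The proof uses the same kind of window as the pseudo-problem, but keeps the observations in it and reveals them from left to right. This leads to a \emph{limit problem}, which we solve by averaging over its initial value. That device, and the comparison with a squared persistence probability which follows it, are adapted from the work of \citet{DDG} on integrated centred random walks. A squared persistence probability also appears in the study of sticky particles by \citet{Vysotsky}.

Write $\theta=(\beta,\gamma,u,\sigma^2)$ for the parameter, $\theta_0$ for its true value and $l_{1:n}$ for the log-likelihood. We make two assumptions.

\step{Assumption (A1)} The $t_i$ are i.i.d.\ on $[\underline u,\overline u]$ and independent of the $\xi_i$. Their distribution function $F$ has a density $f$ which is continuous on $[\underline u,\overline u]$ and positive on $(\underline u,\overline u)$.

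\step{Assumption (A2)} We have $\gamma_0\ne0$ and $\sigma_0>0$. The break-point ranges over a compact interval $U\subset(\underline u,\overline u)$ which contains $u_0$ in its interior.

\step{Remark 1} For $d=0$ this is the i.i.d.\ case of the setting of \citet{Launay}. We let $\widehat u_n$ be the smallest maximiser over $U$ of the profile likelihood. None of the limits below depends on $U$.

\step{Remark 2} The limits depend on the model only through the noise-to-signal ratio
\begin{align}\label{eq:kappa}
\kappa=\frac{\sigma_0 f(u_0)}{|\gamma_0|J_0},\qquad\text{where}\quad
J_0=\min_{c,\beta}\int\big(\one\{t\le u_0\}-c\,(u_0-t)_+-\beta^\top z(t)\big)^2\ud F(t).
\end{align}
For the uniform design on $[0,1]$ one finds $J_0^{-1}=4/u_0+d^2/(1-u_0)$.

\vspace{0.25em}
Section~\ref{sec:lik} contains the main results and introduces the limit problem. Section~\ref{sec:post} treats the posterior distribution and Section~\ref{sec:algo} the linearisation algorithm. After a discussion in Section~\ref{sec:disc}, the longer proofs are given in Section~\ref{sec:proofs} and the supporting lemmas in Section~\ref{sec:tech}.

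\step{Notations} We put $a=\kappa/\sqrt{2\pi}$. The letter $Z$ denotes a standard normal variable independent of everything else, with density $\varphi$ and tail function $\bar\Phi$, so that $a=\E(\kappa Z)_+$. We write $\tv$ for the total variation distance. A prime on a function denotes its right derivative. The constant $C$ depends only on $\kappa$ and may change from line to line.

\section{Local maxima of the likelihood}\label{sec:lik}

\subsection{Position of the MLE and number of roots}
Let $(W(x))_{x\ge0}$ be a right-continuous compound Poisson process with rate $1$ and $\mathcal N(0,\kappa^2)$ jumps. Define
\begin{align}
p&=\Pp\Big(\int_0^xW(r)\ud r\le\frac{x^2}2\ \text{ for all }x\ge0\Big),\label{eq:p}\\
G&=\sum_{k\ge1}\int_0^\infty\frac{x^ke^{-x}}{k!}\,\frac{1}{\kappa\sqrt k}\,\varphi\Big(\frac{x}{\kappa\sqrt k}\Big)\ud x .\label{eq:G}
\end{align}

\begin{theorem}\label{th:mle}
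Under Assumptions (A1)--(A2), as $n\to\infty$,
\begin{align*}
\Pp\big(\widehat u_n\in\{t_1,\ldots,t_n\}\big)\longrightarrow1-p^2 .
\end{align*}
The probability that $l_{1:n}$ is not differentiable at the MLE has the same limit. Moreover
\begin{align}\label{eq:bounds}
\frac a{1+a}\le1-p^2\le\min\Big(a,\frac{4a}{1+4a}\Big).
\end{align}
\end{theorem}

The limit therefore lies in $(0,1)$ for every $\theta_0$. It is equivalent to $a$ as $\kappa\to0$. For large $\kappa$, the MLE solves the likelihood equations with a limiting probability of exact order $1/\kappa$.

Call $\theta$ a \emph{root} if $u\in U$ and $l_{1:n}$ is differentiable at $\theta$ with zero gradient. Let $N_n$ be the number of roots, and let $M_n$ be the number of local maximisers of $l_{1:n}$ whose break-point is a design point.

\begin{theorem}\label{th:roots}
Under Assumptions (A1)--(A2), with probability tending to one, every root is a local maximiser and $l_{1:n}$ has exactly $N_n+M_n$ local maximisers. Their break-points all lie within $\Op(1/n)$ of $\widehat u_n$. The pair $(N_n,M_n)$ converges in distribution to a pair $(N,M)$ with
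\begin{gather}
\Pp(N=0)=\frac G{1+G},\qquad \Pp(N=j)=\frac{G^{j-1}}{(1+G)^{j+1}}\quad(j\ge1),\label{eq:lawN}\\
\E N=1,\qquad\E M=a,\qquad\Pp(N+M=1)\le\frac{1+4a}{a^2}.\label{eq:lawM}
\end{gather}
Moreover $G\sim a$ as $\kappa\to0$, and $G\to1$ as $\kappa\to\infty$.
\end{theorem}

For example, take $d=0$, a uniform design, and $\sigma_0$ equal to a quarter of the range of the regression function. Then $\kappa=1$, and the limit in Theorem~\ref{th:mle} lies between $0.28$ and $0.40$. Numerically $G\approx0.365$, so about $27\%$ of large samples give no root.

\subsection{Limit problem}
For $\zeta\in\R$ let
\begin{align*}
Y^\zeta(x)=\zeta-x+W(x),\qquad x\ge0 .
\end{align*}
The limit problem is to maximise $x\mapsto\int_0^xY^\zeta$ when $\zeta$ is large. The process $Y^\zeta$ stands for the score, and its jump times stand for the design points.

For $\zeta>0$ the maximiser is a.s.\ unique (Lemma~\ref{lem:stable}). Let $N$ be the number of zeros of $Y^\zeta$, and $M$ the number of its jumps from a positive to a negative value. Set $I=1$ if the maximiser is a zero, and $I=0$ if it is a jump time. We write $\Psi(Y^\zeta)=(N,M,I)$, and $\nu_\zeta$ for the law of this triple.

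\begin{proposition}\label{pr:limit}
As $\zeta\to\infty$, $\nu_\zeta$ converges in total variation to a law $\nu$. Under $\nu$ we have $\Pp(I=1)=p^2$, and \eqref{eq:lawN} and \eqref{eq:lawM} hold. The bounds \eqref{eq:bounds} and the asymptotics of $G$ in Theorem~\ref{th:roots} also hold.
\end{proposition}

\begin{proof}
See Section~\ref{sub:proof2}. The central step is the identity \eqref{eq:identity}, which splits the total probability between Hudson's two cases.
\end{proof}

\subsection{From the limit problem to the original problem}
Replacing $X_i$ by $y_i=-(X_i-\beta_0^\top z(t_i))/\gamma_0$ changes none of the break-points under study. With $h_u(t)=(u-t)_+$ we then have
\begin{align*}
y_i=h_{u_0}(t_i)+\varepsilon_i,\qquad\varepsilon_i\sim\mathcal N(0,s^2),\qquad s=\sigma_0/|\gamma_0| .
\end{align*}
Put $e_u(t)=\one\{t\le u\}$ and $g_u=(h_u,z^\top)^\top$, and let $\langle\cdot,\cdot\rangle_n$ be the sample mean of a product. For fixed $u$, let $b_n(u)$ be the least squares coefficient of $y$ on $g_u$, and $c_n(u)$ its first coordinate. Set
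\begin{align*}
V_n(u)=\langle y-g_u^\top b_n,\;y-g_u^\top b_n\rangle_n,\qquad S_n(u)=\langle e_u,\;y-g_u^\top b_n\rangle_n .
\end{align*}
Up to a constant the profile log-likelihood is $-\frac n2\log V_n$. By Lemma~\ref{lem:ident}, its right derivative is $nc_nS_n/V_n$.

Our window is $D_n=(u_-,u_+]$, where $u_\pm=u_0\pm n^{-1/3}$. Let $m$ be the number of design points above $u_-$, and put
\begin{align*}
\Lambda_n(u)=m\,\frac{F(u)-F(u_-)}{1-F(u_-)},\qquad\lambda_n=\Lambda_n(u_+),\qquad
Y_n(\Lambda_n(u))=\frac{nf(u_0)}{J_0}S_n(u)\quad(u\in U).
\end{align*}
In the coordinate $x=\Lambda_n(u)$ the window is $(0,\lambda_n]$, and the design points in it have unit intensity.

\begin{proposition}\label{pr:approx}
Assume (A1)--(A2). There is a sequence $\epsilon_n\to0$ with the following property. For each $L\ge1$ one can define, on an enlarged probability space, variables $\rho_n\ge0$ and $\zeta_n\in[L,3L]$ and a copy $W_n$ of $W$ independent of $\zeta_n$, such that the statements below hold with probability at least $1-C/L-o(1)$. In them, $Y(x)=\zeta_n-x+W_n(x)$.
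\begin{itemize}
\item[(a)] We have $\rho_n+12L<\lambda_n$. On $\Lambda_n(U)$, $Y_n(x)\ge L$ for $x\le\rho_n$ and $Y_n(x)\le-L$ for $x\ge\rho_n+12L$. Also $Y\le-L$ on $[12L,\infty)$.
\item[(b)] In $(0,12L]$ the points $\Lambda_n(t_i)-\rho_n$ are the jump times of $W_n$, and there are at most $30L$ of them. Between them the slope of $Y_n(\rho_n+\cdot)$ is within $\epsilon_n$ of $-1$. On $[0,12L]$ we have $|Y_n(\rho_n+\cdot)-Y|\le45L\epsilon_n$.
\item[(c)] For $0\le x\le\lambda_n$, $\ |Y_n(x)+x-\rho_n-\zeta_n|\le\frac1{10}\max(L,|Y_n(x)|)$.
\end{itemize}
\end{proposition}

\begin{proof}
See Section~\ref{sub:proof2}. Approximation errors accumulate across the window, so we restart the approximation at stopping times between which $Y_n$ is roughly halved.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:mle} and~\ref{th:roots}]
By Lemma~\ref{lem:pop}, with probability tending to one, $b_n$ is continuous on $U$ and $c_n$ and $V_n$ are positive there. For fixed $u$ the likelihood then has a single stationary point in the other parameters. This point is its maximiser and is continuous in $u$. Hence the local maximisers of $l_{1:n}$ correspond to those of the profile likelihood. At such a stationary point, the one-sided derivatives of $l_{1:n}$ in $u$ are $nc_n(u)S_n(u\pm)/V_n(u)$.

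Fix $L$ and work on the event of Proposition~\ref{pr:approx}. By (a), in the coordinate $x$, the profile likelihood has a positive derivative before $\rho_n$ and a negative one after $\rho_n+12L$. Uniformly on $D_n$ we have $c_n=1+\op(1)$, $V_n=s^2+\op(1)$ and $\Lambda_n'=nf(u_0)(1+\op(1))$. So on $[\rho_n,\rho_n+12L]$ the derivative is a positive constant times $(1+\op(1))Y_n$.

By (b) and Lemma~\ref{lem:stable}, outside a further event of probability $o(1)$, no one-sided limit of $S_n$ at a design point of $U$ vanishes, and
\begin{align}\label{eq:same}
\Psi_n:=\big(N_n,\ M_n,\ \one\{\widehat u_n\notin\{t_1,\ldots,t_n\}\}\big)=\Psi(Y).
\end{align}
On this event the roots are the zeros of $S_n$, and $S_n$ decreases through each of them. If $\widehat u_n$ is a design point, the two one-sided derivatives there have strictly opposite signs. All local maximisers lie in an interval of length $O(L/n)$.

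Since $W_n$ is independent of $\zeta_n\ge L$, \eqref{eq:same} gives
\begin{align*}
\limsup_n\,\tv(\mathrm{Law}(\Psi_n),\nu)\le C/L+\sup_{\zeta\ge L}\tv(\nu_\zeta,\nu).
\end{align*}
We let $L\to\infty$ and apply Proposition~\ref{pr:limit}.
\end{proof}

The almost sure statement for the pseudo-problem has the following counterpart in the full problem.

\begin{corollary}
Under Assumptions (A1)--(A2), almost surely, the MLE is a root for infinitely many $n$, and there is no root for infinitely many $n$.
\end{corollary}

\begin{proof}
The two events have probabilities at least $p^2>0$ and $G/(1+G)>0$. Both are invariant under finite permutations of the i.i.d.\ pairs $(t_i,X_i)$, so the Hewitt--Savage law applies.
\end{proof}

\section{Modes of the posterior distribution}\label{sec:post}
The Bernstein--von Mises theorem of \citet{Launay} is stated in weighted $L^1$ norms, which carry no information on the number of modes. We show that integrating out the other parameters does not smooth the corners away.

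\begin{theorem}\label{th:post}
Assume (A1)--(A2). Let the prior, proper or not, have a positive $C^2$ density in the coordinates $(u,\gamma,\beta,\log\sigma^2)$, bounded together with its first and second derivatives. Let $\pi_n$ be the marginal posterior density of $u$ on $U$. Then the number of local maximisers of $\pi_n$ converges in distribution to $N+M$. Its global maximiser is a design point with probability tending to $1-p^2$.
\end{theorem}

\begin{proof}
See Section~\ref{sub:proof3}. The prior and the integration shift $Y_n$ by a constant in the limit, and such a shift has no effect as $\zeta\to\infty$.
\end{proof}

By \eqref{eq:lawM} the limiting number of modes has mean $1+\kappa/\sqrt{2\pi}$. The limiting probability of a unimodal posterior is thus less than one, and it is $O(1/\kappa)$ for large $\kappa$.

\section{Cycles of the linearisation algorithm}\label{sec:algo}
The algorithm of \citet{Muggeo} linearises $h_u$ around the current value of $u$. It regresses $y$ on $(h_u,z,e_u)$, obtains coefficients $B_n(u)$ for $h_u$ and $A_n(u)$ for $e_u$, and moves to
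\begin{align*}
T_n(u)=u+A_n(u)/B_n(u).
\end{align*}
Equivalently, it fits the two pieces separately to $\{t_i\le u\}$ and $\{t_i>u\}$ and moves to their intersection. So $T_n$ is constant on each \emph{cell} $[t_{(i)},t_{(i+1)})$ between consecutive design points. Since it takes finitely many values, every orbit that stays in $U$ ends in a cycle, and it converges only if that cycle is a fixed point.

\begin{theorem}\label{th:algo}
Under Assumptions (A1)--(A2), $T_n$ maps $U$ into itself with probability tending to one. Its orbits in $U$ have the following properties.
\begin{itemize}
\item[(i)] The probability that no orbit converges tends to $G/(1+G)$. The probability that some orbit converges to $\widehat u_n$ tends to $p^2$.
\item[(ii)] The number of periodic points is $\Op(1)$, and they all lie within $\Op(1/n)$ of $\widehat u_n$.
\item[(iii)] For every $j\ge1$, $\ \liminf_n\Pp(T_n\text{ has a cycle of length exactly }j)>0$.
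\end{itemize}
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:pop}. By Lemma~\ref{lem:ident} the fixed points are the zeros of $S_n$, so (i) follows from the proof of Theorems~\ref{th:mle} and~\ref{th:roots}. Parts (ii) and (iii) are proved in Section~\ref{sub:proof4}.
\end{proof}

\section{Discussion}\label{sec:disc}
The full problem and the pseudo-problem agree at the scale $n^{-1/2}$ and differ at the scale $1/n$. Across one cell the profile score decreases by an amount of order one, and at the next design point it jumps by an amount of the same order. The ratio of the two sizes is $\kappa$, which does not decrease with $n$. The model therefore has an asymptotically normal and efficient MLE, while the classical conclusion that a consistent root exists with probability tending to one is false for it.

This has two practical consequences. A failure of the linearisation algorithm to converge is not in itself evidence that there is no break-point, however large the sample. The failure is also harmless, since by Theorem~\ref{th:algo}(ii) any point of any cycle has the same limit law as $\widehat u_n$. It is enough to stop as soon as a value is repeated.

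We have no closed form for $p$, although \eqref{eq:bounds} determines the odds $(1-p^2)/p^2$ within a factor of four for all $\kappa$. Theorem~\ref{th:algo} concerns the undamped iteration, and it gives only an upper bound for the probability of convergence from one given starting point. Finally, some assumption on the local structure of the design is necessary: the pseudo-problem has the same limiting $F$, and for it the limit in Theorem~\ref{th:mle} is zero. Equally spaced designs are not covered here.

\section{Extensive proofs}\label{sec:proofs}

\subsection{Proofs of Section~\ref{sec:lik}}\label{sub:proof2}

\begin{proof}[\underline{Proof of Proposition~\ref{pr:limit}}]
Let $\Gamma_1<\Gamma_2<\cdots$ be the jump times of $W$. Since $\log\bar\Phi$ is concave and $\bar\Phi(0)=1/2$,
\begin{align}\label{eq:tail}
\bar\Phi(v_1+v_2)\le2\bar\Phi(v_1)\bar\Phi(v_2),\qquad v_1,v_2\ge0 .
\end{align}

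\step{Step 1: convergence} If a path is positive on $[0,\tau]$, then $\Psi$ is unchanged when the path is restarted at $\tau$.

Fix $h_0>0$ and $k\ge1$. As $\zeta\to\infty$, with probability tending to one, all the paths $Y^{\zeta-h}$ with $0\le h\le h_0$ are positive on $[0,\Gamma_k]$. The variable $Y^\zeta(\Gamma_k)$ has the law of $\zeta-\Gamma_k+\kappa\sqrt kZ$, and a shift by $h$ moves this law by at most $h/(\kappa\sqrt k)$ in total variation. We apply the strong Markov property, let $\zeta\to\infty$, and then let $k\to\infty$. This gives
\begin{align}\label{eq:slow}
\sup_{0\le h\le h_0}\tv(\nu_{\zeta-h},\nu_\zeta)\longrightarrow0\qquad(\zeta\to\infty).
\end{align}

Now let $\zeta_1>\zeta>h_0$, and stop $Y^{\zeta_1}$ when it first enters $(-\infty,\zeta]$. By \eqref{eq:tail}, the probability that a jump from a given height in $[\zeta,\infty)$ ends below $\zeta-h_0$ is at most $2\bar\Phi(h_0/\kappa)$ times the probability that it ends below $\zeta$. Summing over the jumps, the stopped value is below $\zeta-h_0$ with probability at most $2\bar\Phi(h_0/\kappa)$. Therefore
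\begin{align*}
\tv(\nu_{\zeta_1},\nu_\zeta)\le2\bar\Phi(h_0/\kappa)+\sup_{0\le h\le h_0}\tv(\nu_{\zeta-h},\nu_\zeta).
\end{align*}
By \eqref{eq:slow} the family $(\nu_\zeta)$ is Cauchy as $\zeta\to\infty$. Its limit $\nu$ is also the limit of the averages $K^{-1}\int_0^K\nu_\zeta\ud\zeta$, which we now compute.

\step{Step 2: law of $N$} By \eqref{eq:area} and \eqref{eq:average} with $\chi=1$, the average of $\E N(Y^\zeta)$ tends to $1$. By \eqref{eq:geom}, $\E N(Y^\zeta)=(1+G)\,\nu_\zeta(N\ge1)$. Hence $\nu(N\ge1)=1/(1+G)$. Passing to the limit in \eqref{eq:geom} gives \eqref{eq:lawN}, and with it $\E N=1$.

\step{Step 3: law of $I$} For $x>0$ put
\begin{align*}
R^+(x)=\sup_{l>0}\frac1l\int_0^l\big(Y^0(x+r)-Y^0(x)\big)\ud r,\qquad
R^-(x)=\sup_{0<l\le x}\frac1l\int_0^l\big(Y^0(x-)-Y^0(x-r)\big)\ud r .
\end{align*}
Letting $l\to0$ shows that both are nonnegative. The point $x$ maximises $\int_0^{\cdot}Y^\zeta$ if and only if
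\begin{align}\label{eq:argmax}
Y^\zeta(x-)\ge R^-(x)\quad\text{and}\quad Y^\zeta(x)\le-R^+(x).
\end{align}
Let $R=\sup_{l>0}l^{-1}\int_0^lY^0$, so that $p=\Pp(R=0)$. For fixed $x$ the variables $R^+(x)$ and $R^-(x)$ are independent, and $R^+(x)$ has the law of $R$. By time reversal, $R^-(x)$ has the law of the same supremum restricted to $l\le x$. Thus $\Pp(R^-(x)\le v)$ decreases to $\Pp(R\le v)$ as $x\to\infty$, for every $v$.

A zero $x$ of $Y^\zeta$ which is not a jump time satisfies \eqref{eq:argmax} exactly when $R^+(x)=R^-(x)=0$. Taking for $\chi(x)$ the indicator of this event in \eqref{eq:area} and \eqref{eq:average}, we get $\nu(I=1)=p^2$.

For the jump times we use Mecke's formula. It computes the expected sum over the jumps of $W$ by inserting an independent jump $-\kappa Z$ at $x$ and integrating over $x$. The insertion does not change $R^\pm(x)$. With the substitution $v=\zeta+Y^0(x)$ we obtain
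\begin{align}\label{eq:mecke}
\frac1K\int_0^K\nu_\zeta(I=0)\ud\zeta
=\E\int_0^{(\kappa Z)_+}\frac1K\int_0^\infty\chi(x)\,\one\{0<v-Y^0(x)<K\}\ud x\ud v,
\end{align}
where now $\chi(x)=\one\{R^-(x)\le v,\ R^+(x)\le\kappa Z-v\}$. We apply \eqref{eq:average} for fixed $(v,Z)$, and then dominated convergence. With $R_1,R_2$ independent copies of $R$, this gives
\begin{align}\label{eq:identity}
1-p^2=\nu(I=0)=\E(\kappa Z-R_1-R_2)_+ .
\end{align}

\step{Step 4: bounds} The right side of \eqref{eq:identity} is at most $a$. Restricting it to $\{R_1=R_2=0\}$ shows that it is at least $ap^2$.

For the remaining bound, write the first jump of $W$ as $-\kappa Z$. If $R^+(\Gamma_1)\le\kappa Z$, then $\int_0^xY^0\le0$ for all $x$. Hence $p\ge\E\bar\Phi(R/\kappa)$. Using \eqref{eq:tail} twice,
\begin{align*}
\E(\kappa Z-R_1-R_2)_+=\kappa\,\E\int_0^\infty\bar\Phi\Big(v+\frac{R_1}\kappa+\frac{R_2}\kappa\Big)\ud v
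\le4a\big(\E\bar\Phi(R/\kappa)\big)^2\le4ap^2 .
\end{align*}
So $ap^2\le1-p^2\le\min(a,4ap^2)$, which is \eqref{eq:bounds}.

\step{Step 5: statements about $M$} Let $\widetilde R=\sup_{x\ge0}Y^0(x)$, which is finite, and let $p_0=\Pp(\widetilde R=0)$. As in Step~4, $p_0\ge\E\bar\Phi(\widetilde R/\kappa)>0$. After each jump counted by $M$, the path stays negative for ever with probability at least $p_0$. So $M$ has geometric tails, uniformly in $\zeta$, and its mean converges. With $\chi=1$, the right side of \eqref{eq:mecke} is the average of $\E M(Y^\zeta)$. It tends to $a$, so $\E M=a$ under $\nu$.

Next, $N+M=1$ exactly when some $x$ has $Y^\zeta\ge0$ before it and $Y^\zeta\le0$ after it. This is condition \eqref{eq:argmax} with the averages in $R^\pm(x)$ replaced by their integrands. Steps~3 and~4 apply with $\widetilde R$ in place of $R$ and give
\begin{align*}
\nu(N+M=1)=p_0^2+\E(\kappa Z-\widetilde R_1-\widetilde R_2)_+\le(1+4a)p_0^2 .
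\end{align*}
The values $Y^0(\Gamma_k)$, $k\ge1$, form a random walk with mean step $-1$, and $p_0$ is the probability that they are all negative. Let $\tau$ be the first index at which the walk is negative. The duality lemma \citep[Section~XII.2]{Feller} gives $\E\tau=1/p_0$. Wald's identity gives $\E\tau=\E|Y^0(\Gamma_\tau)|\ge\E(\Gamma_1+\kappa Z)_+\ge a$. Hence $p_0\le1/a$, which completes \eqref{eq:lawM}.

\step{Step 6: asymptotics of $G$} The $k$th term of \eqref{eq:G} equals $\E[e^{-\kappa\sqrt kZ}(\kappa\sqrt kZ)_+^k]/k!$. It is at most $(e\kappa)^k$, because $\E|Z|^k\le k^{k/2}$. As $\kappa\to0$ the first term is equivalent to $a$, so $G\sim a$.

Since $\Gamma_{k+1}$ has density $x^ke^{-x}/k!$, we can also write
\begin{align*}
G=\int_0^\infty\frac\kappa{\sqrt k}\,\E\,\varphi\Big(\frac{\Gamma_{k+1}}{\kappa\sqrt k}\Big)\ud v,\qquad k=\lceil\kappa^2v\rceil .
\end{align*}
As $\kappa\to\infty$ the integrand tends to $v^{-1/2}\varphi(\sqrt v)$, whose integral is $1$. Chernoff's bound gives $\Pp(\Gamma_{k+1}<k/2)\le e^{-k/8}$, so for $\kappa\ge1$ the integrand is at most $2v^{-1/2}e^{-v/8}$. Hence $G\to1$.
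\end{proof}

\begin{proof}[\underline{Proof of Proposition~\ref{pr:approx}}]
Take $\mathcal F_0$ and $W$ from Lemma~\ref{lem:couple}. Let $\Pi$ count the jumps of $W$, and let $\mathcal F_x$ be generated by $\mathcal F_0$ and by $W$ on $[0,x]$.

\step{Step 1: local behaviour} For $u\in[u_-,u_+]$, $S_n(u)$ is a function of the observations with $t_i\le u$ and of the totals $\sum_i(t_i,t_i^2,y_i,t_iy_i)$. These totals are $\mathcal F_0$-measurable. Evaluate this function with the observations in $D_n$ read off from the jumps of $W$, and set it to zero where it is undefined. This gives an $(\mathcal F_x)$-progressive version of $Y_n$ on $[0,\lambda_n]$, equal to the original with probability tending to one. We work with this version.

By Lemma~\ref{lem:pop}, uniformly on $D_n$,
\begin{align*}
b_n=(1,0,\ldots,0)^\top+\op(1),\quad J_n=J_0+\op(1),\quad S_n=\op(1),\quad q_n=\Op(1).
\end{align*}
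Also $h_{u_0}\le n^{-1/3}$ and $\Lambda_n'=nf(u_0)(1+\op(1))$ on $D_n$. The same lemma gives $S_n(u_-)=J_0n^{-1/3}(1+\op(1))$, so $Y_n(0)/\lambda_n\to1/2$ in probability. By Lemmas~\ref{lem:ident} and~\ref{lem:pop}, there are therefore $\epsilon_n\to0$ and events $E_n$ with $\Pp(E_n)\to1$ on which the coupling of Lemma~\ref{lem:couple} succeeds and the following hold.
\begin{itemize}
\item On $(0,\lambda_n]$, $|Y_n'+1|\le\epsilon_n$ between jumps, and the jumps of $Y_n$ and $W$ differ by at most $\epsilon_n$.
\item $n^{1/2}\le Y_n(0)\le0.6\,\lambda_n$.
\item $Y_n\ge n^{1/2}$ to the left of the window, and $Y_n\le-n^{1/2}$ to its right.
\end{itemize}

\step{Step 2: good times} Let $\delta=1/180$, and take $n$ so large that $6\epsilon_n\le\delta$ and $n^{1/2}>36L$. Let $\tau\le\lambda_n$ be a stopping time and $\eta>0$ an $\mathcal F_\tau$-measurable variable. Call $(\tau,\eta)$ \emph{good} if, for all $x\ge0$,
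\begin{align*}
|W(\tau+x)-W(\tau)|\le\tfrac\delta2(\eta+x)\quad\text{and}\quad\Pi(\tau+x)-\Pi(\tau)\le2(\eta+x).
\end{align*}
Apply Kolmogorov's maximal inequality to the increments of $W$ and of $\Pi(x)-x$ on each interval $[0,2^j\eta]$, $j\ge0$, and sum over $j$. This gives
\begin{align}\label{eq:bad}
\Pp\big((\tau,\eta)\text{ is not good}\mid\mathcal F_\tau\big)\le C/\eta .
\end{align}
If $E_n$ holds and $(\tau,\eta)$ is good, then for $0\le x\le\lambda_n-\tau$,
\begin{align}
|Y_n(\tau+x)-Y_n(\tau)+x-W(\tau+x)+W(\tau)|&\le3\epsilon_n(\eta+x),\label{eq:fine}\\
|Y_n(\tau+x)-Y_n(\tau)+x|&\le\delta(\eta+x).\label{eq:coarse}
\end{align}

\step{Step 3: halving} Set $\tau_0=0$, $\eta_k=Y_n(\tau_k)$ and $\tau_{k+1}=\min(\tau_k+\eta_k/2,\lambda_n)$. Stop at the first index $k^*$ for which $\eta_k\le3L$ or $\tau_k=\lambda_n$. The $\tau_k$ are stopping times, and $k^*$ is finite.

Suppose that $E_n$ holds, that $k<k^*$, and that the pairs $(\tau_j,\eta_j)$, $j\le k$, are good. By \eqref{eq:coarse} at $\tau_0$,
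\begin{align}\label{eq:room}
\tau_k+\eta_k\le\frac{1+\delta}{1-\delta}\,\eta_0\le\frac23\lambda_n .
\end{align}
So $\tau_{k+1}=\tau_k+\eta_k/2<\lambda_n$, and \eqref{eq:coarse} at $\tau_k$ gives $\eta_{k+1}/\eta_k\in[1/3,2/3]$.

Let $\Omega_k$ be the event that $k\le k^*$, $\eta_0\ge L$, and $\eta_{j+1}/\eta_j\in[1/3,2/3]$ for all $j<k$. It belongs to $\mathcal F_{\tau_k}$, and $\eta_k\ge L$ on it. We have just shown that, on $E_n$, the event $\Omega_k$ holds at the first index $k\le k^*$ whose pair is not good. By \eqref{eq:bad},
\begin{align*}
\Pp(E_n\text{ holds and some pair with }k\le k^*\text{ is not good})\le\E\sum_k\one_{\Omega_k}\frac C{\eta_k}\le\frac{3C}L .
\end{align*}

\step{Step 4: conclusion} Put $\rho_n=\tau_{k^*}$ and $W_n=W(\rho_n+\cdot)-W(\rho_n)$, and let $\zeta_n$ be the point of $[L,3L]$ nearest to $\eta_{k^*}$. By the strong Markov property, $W_n$ is a copy of $W$ independent of $\zeta_n$.

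Suppose that $E_n$ holds and that all the pairs are good. Then $\zeta_n=\eta_{k^*}$, and $\rho_n+12L<\lambda_n$ by \eqref{eq:room}. Statement (b) follows from \eqref{eq:fine} and the definition of a good pair. For (a) and (c), put $\Delta(x)=Y_n(x)+x-\rho_n-\zeta_n$ and consider three ranges.
\begin{itemize}
\item If $\tau_k\le x\le\tau_{k+1}$ with $k<k^*$, then \eqref{eq:coarse} gives $Y_n(x)\ge\eta_k/3\ge L$ and
\begin{align*}
|\Delta(x)|\le\tfrac32\delta\Big(\eta_k+\sum_{k\le j<k^*}\eta_j\Big)\le6\delta\eta_k\le Y_n(x)/10 .
\end{align*}
\item If $\rho_n\le x\le\rho_n+12L$, then $|\Delta(x)|\le15\delta L\le L/10$.
\item If $x=\rho_n+r\le\lambda_n$ with $r\ge12L$, then $\zeta_n\le r/4$. So $|\Delta(x)|\le\frac54\delta r$ and $Y_n(x)\le-r/2$. In the same way $Y(r)\le-r/2$ for all $r\ge12L$.
\end{itemize}
Outside the window, (a) follows from the definition of $E_n$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:post}}\label{sub:proof3}

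\begin{proof}[\underline{Proof of Theorem~\ref{th:post}}]
Passing from $X_i$ to $y_i$ is an affine change of the coordinates of the prior. So the density $\pi(u,b,\log\sigma^2)$ in the new coordinates satisfies the same conditions. Let $H_n=\langle g_u,g_u^\top\rangle_n$ and $\bar n=n-d-1$. Integrating over $b$ and $\log\sigma^2$ gives
\begin{align*}
\pi_n(u)&\propto\bar\pi_n(u)\,\det H_n(u)^{-1/2}\,V_n(u)^{-\bar n/2},\\
\bar\pi_n(u)&=\E_{\mathbf Z,Q}\;\pi\Big(u,\ b_n+(V_n/Q)^{1/2}H_n^{-1/2}\mathbf Z,\ \log V_n+\log(n/Q)\Big),
\end{align*}
where $\mathbf Z$ is standard normal in $\R^{d+1}$ and $Q\sim\chi^2_{\bar n}$ is independent of it.

By Lemmas~\ref{lem:ident} and~\ref{lem:pop}, the functions $b_n,V_n,H_n$ and their right derivatives converge in probability, uniformly on $U$, to continuous functions. Between design points their second derivatives, and $q_n'$, are uniformly $\Op(1)$. The derivatives of $\pi$ are bounded, $\E\|\mathbf Z\|^2/Q\to0$ and $\E|\log(n/Q)|\to0$. We may therefore differentiate twice under the expectation. We find that $\bar\pi_n$ and $\bar\pi_n'$ converge uniformly in probability to continuous functions, the first of them positive, and that $\bar\pi_n''=\Op(1)$ uniformly between design points.

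Lemma~\ref{lem:ident} now gives
\begin{align*}
(\log\pi_n)'=\frac{\bar nc_n}{V_n}\cdot\frac{J_0}{nf(u_0)}\,\big(Y_n\circ\Lambda_n+\psi_n\big),\qquad
\psi_n=\frac{nf(u_0)V_n}{\bar nJ_0c_n}\Big(\frac{\bar\pi_n'}{\bar\pi_n}-q_n\Big).
\end{align*}
Here $\psi_n$ converges uniformly in probability to a continuous deterministic function $\psi$, and $\psi_n'=\Op(1)$ uniformly between design points.

Apply Proposition~\ref{pr:approx} with $L\ge2+\sup_U|\psi|$, and put $\widetilde Y_n=Y_n+\psi_n\circ\Lambda_n^{-1}$. Outside a further event of probability $o(1)$, $\widetilde Y_n$ is positive before $\rho_n$ and negative after $\rho_n+12L$. On $[0,12L]$ the function $\widetilde Y_n(\rho_n+\cdot)$ equals $Y+\psi(u_0)+\op(1)$ uniformly, and its slope between jumps is $-1+\op(1)$. So Lemma~\ref{lem:stable} applies with the initial value $\zeta_n+\psi(u_0)$. We let $n\to\infty$ and then $L\to\infty$, as in the proof of Theorems~\ref{th:mle} and~\ref{th:roots}.
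\end{proof}

\subsection{Proofs of Section~\ref{sec:algo}}\label{sub:proof4}

\begin{proof}[\underline{Proof of Theorem~\ref{th:algo}(ii) and (iii)}]
By Lemmas~\ref{lem:ident} and~\ref{lem:pop}, $T_n(u)-u=(1+\op(1))S_n(u)/J_0=\op(1)$ uniformly on $D_n$. Hence the map $\widetilde T_n=\Lambda_n\circ T_n\circ\Lambda_n^{-1}$ satisfies
\begin{align}\label{eq:map}
\widetilde T_n(x)=x+(1+\op(1))Y_n(x)\qquad\text{uniformly on }[0,\lambda_n].
\end{align}

\step{Proof of (ii)} Lemma~\ref{lem:pop} gives $|T_n(u)-u_0|\le\vartheta|u-u_0|+\Op(n^{-1/2})$ uniformly on $U$, with $\vartheta<1$. Apply this to the predecessor, in its cycle, of the periodic point farthest from $u_0$. It shows that all periodic points are within $\Op(n^{-1/2})$ of $u_0$. With probability tending to one they therefore lie in $D_n$.

Work on the event of Proposition~\ref{pr:approx}, and put $x^*=\rho_n+\zeta_n$. By (c), $\max(L,|Y_n(x)|)\le\frac{10}9\max(L,|x-x^*|)$. Once the $\op(1)$ term in \eqref{eq:map} is at most $1/10$ in absolute value, (c) also gives
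\begin{align*}
|\widetilde T_n(x)-x^*|\le\tfrac15\max(L,|Y_n(x)|)\le\tfrac14\max(L,|x-x^*|),\qquad0\le x\le\lambda_n .
\end{align*}
The same predecessor argument places all periodic points within $L/4$ of $x^*$. They thus lie in $[\rho_n,\rho_n+12L]$, as does $\Lambda_n(\widehat u_n)$. The map $T_n$ is constant on cells and injective on its periodic points, so each cell contains at most one of them. By (b) there are at most $30L+1$. Since $L$ is arbitrary, (ii) follows.

\step{Proof of (iii)} Let $L\ge j+1$, and let $\tau$ be the first zero of $Y$. On $\{\tau<\infty\}$ the process $W^*=W_n(\tau+\cdot)-W_n(\tau)$ is a copy of $W$. Consider the event that
\begin{itemize}
\item $W^*$ has exactly $j$ jumps in $[0,j+1]$, the $i$th at a time within $1/8$ of $i$;
\item its value after the $i$th jump is within $1/8$ of $i+3/2$ if $i<j$, and of $3/2$ if $i=j$.
\end{itemize}
The conditional probability $\alpha_j$ of this event is positive and does not depend on $L$.

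On the event of Proposition~\ref{pr:approx}, (b) and (c) give $\tau\le4L$ for large $n$. By (b) and \eqref{eq:map},
\begin{align*}
\widetilde T_n(\rho_n+\tau+x)=\rho_n+\tau+W^*(x)+\op(1)\qquad\text{uniformly for }0\le x\le j+1 .
\end{align*}
So $T_n$ sends the $j$ cells which begin at these jumps cyclically into one another, and it has a cycle of length $j$. Letting $n\to\infty$ and then $L\to\infty$, the lower limit in (iii) is at least $\alpha_j/(1+G)$.
\end{proof}

\section{Technical results}\label{sec:tech}
Let $\mathbf e$ be the first basis vector of $\R^{d+1}$, and write $b_n=(c_n,\beta_n^\top)^\top$. Put
\begin{align*}
H_n=\langle g_u,g_u^\top\rangle_n,\quad w_n=\langle g_u,e_u\rangle_n,\quad
J_n=\langle e_u,e_u\rangle_n-w_n^\top H_n^{-1}w_n,\quad q_n=\mathbf e^\top H_n^{-1}w_n .
\end{align*}

\begin{lemma}\label{lem:ident}
Suppose that $H_n$ is invertible and $J_n>0$ on $U$. Then $H_n$, $b_n$ and $V_n$ are continuous, and between design points
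\begin{gather*}
H_n'=\mathbf ew_n^\top+w_n\mathbf e^\top,\qquad w_n'=\langle e_u,e_u\rangle_n\,\mathbf e,\qquad b_n'=H_n^{-1}(S_n\mathbf e-c_nw_n),\\
V_n'=-2c_nS_n,\qquad(\log\det H_n)'=2q_n,\qquad S_n'=-c_nJ_n-q_nS_n .
\end{gather*}
At $t_i$, the function $S_n$ jumps by $n^{-1}(y_i-\beta_n(t_i)^\top z(t_i))$. Finally $A_n=S_n/J_n$ and $B_n=c_n-q_nA_n$.
\end{lemma}

\begin{proof}
Between design points $e_u(t_i)$ is constant and $\partial_ug_u(t_i)=e_u(t_i)\mathbf e$. This gives $H_n'$ and $w_n'$, and hence the derivative of $\log\det H_n$. Differentiating $H_nb_n=\langle g_u,y\rangle_n$ gives $b_n'$. The formula for $V_n'$ holds because the residual is orthogonal to $g_u$. Differentiating $S_n=\langle e_u,y\rangle_n-w_n^\top b_n$ gives
\begin{align*}
S_n'=-c_n\langle e_u,e_u\rangle_n-w_n^\top H_n^{-1}(S_n\mathbf e-c_nw_n)=-c_nJ_n-q_nS_n .
\end{align*}
At $u=t_i$ the $i$th residual enters the sum which defines $S_n$, and $h_{t_i}(t_i)=0$. The last two identities are the usual formulas for adding one regressor.
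\end{proof}

Dropping the index $n$ denotes the same quantity with sample means replaced by expectations. In particular $b(u_0)=\mathbf e$, $V(u_0)=s^2$ and $J(u_0)=J_0$.

\begin{lemma}\label{lem:pop}
Under Assumptions (A1)--(A2), each of $H_n,w_n,b_n,V_n,S_n,J_n,q_n,A_n,B_n,T_n$ is within $\Op(n^{-1/2})$ of its continuous population version, uniformly on $U$. Moreover:
\begin{itemize}
\item[(i)] on $U$, $H$ is positive definite and $J$, $V$, $c$, $B$ are positive;
\item[(ii)] $S(u)$ has the strict sign of $u_0-u$, and $S(u)\sim J_0(u_0-u)$ as $u\to u_0$;
\item[(iii)] $T$ maps $U$ into its interior, and $|T(u)-u_0|\le\vartheta|u-u_0|$ for some $\vartheta<1$.
\end{itemize}
\end{lemma}

\begin{proof}
The entries of the empirical Gram matrix of $(h_u,z,e_u,y)$ are polynomials in $u$. Their coefficients are sample means of monomials in $(t,y)$, possibly multiplied by $e_u(t)$. These classes are Donsker by bracketing \citep[Theorem~19.5]{vdV}, so the matrix converges uniformly at the rate $n^{-1/2}$. Its limit is continuous and positive definite on $U$ by (A1). All the listed quantities are smooth functions of $u$ and this matrix. For $T_n$ this requires $B>0$, which is proved below.

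We need one fact about straight line fits. Let $\ell$ be the $L^2(F)$ projection of $h_{u_0}$ onto the affine functions, over an interval with $u_0$ in its interior. The residual $r=h_{u_0}-\ell$ is convex, nonzero and orthogonal to the affine functions. If $r\le0$ at one endpoint, then $\{r\le0\}$ is an interval from that endpoint to some $t^*$. The function $r(t)(t-t^*)$ would then have constant sign, which contradicts orthogonality. So $r$ is positive at both endpoints. Its minimum is negative and is attained at $u_0$, so $\ell(u_0)>0$.

Regression on $(h_u,z,e_u)$ fits a line $\ell_-$ on $\{t\le u\}$ and a combination $\ell_+$ of $z$ on $\{t>u\}$. Their difference is $\ell_-(t)-\ell_+(t)=A+B(u-t)$.
\begin{itemize}
\item If $u>u_0$, then $\ell_+=0$ and $\ell_-(u_0)>0>\ell_-(u)$. So $A<0<B$ and $u_0<T(u)<u$.
\item If $u<u_0$, then $\ell_-(t)=u_0-t$. Also $\ell_+(u)<u_0-u$ and $\ell_+(u_0)\ge0$: this is clear for $d\le1$, and it is the fact above for $d=2$. So $A>0$, $B>0$ and $u<T(u)\le u_0$.
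\end{itemize}
The function $h_{u_0}-h_u-(u_0-u)e_u$ has $L^1(F)$ norm $O(|u-u_0|^2)$. Hence $A(u)=u_0-u+O(|u-u_0|^2)$ and $B(u)=1+O(|u-u_0|^2)$, and so $T(u)-u_0=O(|u-u_0|^2)$. Since $S=AJ$ and $U$ is compact, (ii) and (iii) follow.

It remains to prove $c>0$. The sign of $c(u)$ is that of $\int rh_u\ud F$, where $r$ is now the residual of $h_{u_0}$ on $z$ over $[\underline u,\overline u]$. For $d=0$ this integral is clearly positive. For $d=1$ it is the covariance of two nonincreasing, nonconstant functions of $t$. For $d=2$, $r$ has two zeros and signs $+,-,+$. Subtracting from $h_u$ its chord through these zeros leaves the integral unchanged, and makes the integrand nonnegative and not identically zero.
\end{proof}

The next lemma uses two known results. First, the binomial law with parameters $(m,\varpi)$ is within $\varpi$ of the Poisson law with mean $m\varpi$ in total variation \citep{BH}. Second, suppose that i.i.d.\ random vectors have a finite invertible covariance matrix and that one of their partial sums has a density. Then their standardised sums converge to the normal law in total variation. This is Prokhorov's theorem; see \citet{BC} for the multivariate case.

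\begin{lemma}\label{lem:couple}
Assume (A1)--(A2). Let $\mathcal F_0$ be generated by the observations with $t_i\le u_-$ and by
\begin{align*}
\Sigma=\sum_{t_i>u_-}(t_i,t_i^2,y_i,t_iy_i).
\end{align*}
On an enlarged space there is a version of $W$, independent of $\mathcal F_0$, with the following property. With probability tending to one, its jumps in $(0,\lambda_n]$ occur exactly at the times $\Lambda_n(t_i)$, $t_i\in D_n$, and have sizes $\kappa\varepsilon_i/s$.
\end{lemma}

\begin{proof}
Condition on the observations with $t_i\le u_-$. The other $m$ observations are then i.i.d. Since $m/n\to1-F(u_0)$ in probability, we may treat $m$ as a deterministic sequence of order $n$.

Let $\mathcal X$ be the set of observations in $D_n$. Its size $j$ is binomial, with mean $\lambda_n$ and success probability $O(n^{-1/3})$. Given $j$, the points $\Lambda_n(t_i)$ are independent and uniform on $(0,\lambda_n]$, and the marks $\kappa\varepsilon_i/s$ are independent $\mathcal N(0,\kappa^2)$ variables. So this marked process is within $O(n^{-1/3})$ in total variation of the jumps of $W$ on $(0,\lambda_n]$.

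We next show that $\mathcal X$ and $\Sigma$ are asymptotically independent in total variation. Let $(\mathcal X_1,\Sigma_1)$ and $(\mathcal X_2,\Sigma_2)$ be independent copies of the pair. By convexity it suffices to prove
\begin{align}\label{eq:indep}
\E\,\tv\big(\mathrm{Law}(\Sigma_1\mid\mathcal X_1),\mathrm{Law}(\Sigma_2\mid\mathcal X_2)\big)\to0 .
\end{align}
The size of $\mathcal X$ and its contribution to $\Sigma$ have variances $O(n^{2/3})$. So the sizes $j_1,j_2$ differ by $\Op(n^{1/3})$, as do the two contributions. Given $\mathcal X_1$ and $\mathcal X_2$, we can therefore realise the two conditional laws as those of $\Sigma_*+v_1$ and $\Sigma_*+v_2$. Here $\Sigma_*$ is the contribution of $m-\max(j_1,j_2)$ i.i.d.\ observations with $t>u_+$, the pair $(v_1,v_2)$ is conditionally independent of $\Sigma_*$, and $v_1-v_2=\Op(n^{1/3})$.

Condition further on which terms of $\Sigma_*$ have $t>\max U$, and on the values of the other terms. With probability tending to one, a number of terms of order $n$ remains. They are i.i.d.\ copies of $(t,t^2,\varepsilon,t\varepsilon)$, with a law that does not depend on $n$. The sum of two copies has a density, because its Jacobian with respect to $(t_1,t_2,\varepsilon_1,\varepsilon_2)$ has absolute value $2(t_1-t_2)^2$. By Prokhorov's theorem, a shift of size $o(n^{1/2})$ moves the law of the sum by $o(1)$ in total variation. This proves \eqref{eq:indep}.

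Thus the conditional law of the marked process given $\mathcal F_0$ is within $\op(1)$ of that of the jumps of $W$ on $(0,\lambda_n]$. Take a maximal coupling conditionally on $\mathcal F_0$, and continue $W$ independently beyond $\lambda_n$. The conditional law of $W$ given $\mathcal F_0$ is then fixed, which gives the independence.
\end{proof}

\begin{lemma}\label{lem:average}
We have $0<G<\infty$, and for every $\zeta\in\R$ and $j\ge0$,
\begin{align}\label{eq:geom}
\Pp\big(N(Y^\zeta)\ge j+1\big)=\Pp\big(N(Y^\zeta)\ge1\big)\Big(\frac G{1+G}\Big)^j .
\end{align}
Let $(\chi(x))_{x>0}$ be a measurable process with values in $[0,1]$, which may depend on $W$. Then
\begin{align}\label{eq:area}
\int_0^K\sum_{x:\,Y^\zeta(x)=0}\chi(x)\ud\zeta=\int_0^\infty\chi(x)\,\one\{0<-Y^0(x)<K\}\ud x .
\end{align}
If $\E\chi(x)\to\bar\chi$ as $x\to\infty$, then for every $v\ge0$,
\begin{align}\label{eq:average}
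\frac1K\,\E\int_0^\infty\chi(x)\,\one\{0<v-Y^0(x)<K\}\ud x\longrightarrow\bar\chi\qquad(K\to\infty),
\end{align}
and the left side is at most $1+G$.
\end{lemma}

\begin{proof}
For $k\ge1$, $Y^0$ has a zero in $[\Gamma_k,\Gamma_{k+1})$ if and only if $W(\Gamma_k)$ lies in that interval. The variable $W(\Gamma_k)$ is $\mathcal N(0,\kappa^2k)$ and independent of the jump times, so this event has probability equal to the $k$th term of \eqref{eq:G}. That term is at most $\Pp(Y^0(\Gamma_k)\ge0)$, which decays exponentially in $k$. So $G$ is finite, and it is the expected number of returns of $Y^0$ to zero. By the strong Markov property the number of returns is geometric, and the return probability must be $G/(1+G)$. This proves \eqref{eq:geom}, and shows that $\E N(Y^\zeta)\le1+G$ for all $\zeta$.

Between jumps $-Y^0$ has slope one, so the substitution $\zeta=-Y^0(x)$ gives \eqref{eq:area}. The same substitution shows that the expected time spent by $Y^0$ in any interval is at most $1+G$ times its length. This gives the bound on the left side of \eqref{eq:average}, and it reduces the limit to the case $v=0$.

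The indicators $\one\{0<x-W(x)<K\}$ and $\one\{x<K\}$ differ only if $|W(x)|\ge\min(x,|x-K|)$. Since $\E W(x)^4=3\kappa^4(x+x^2)$, Markov's inequality shows that the probability of this event has integral $O(\sqrt K)$ over $x>0$. So the left side of \eqref{eq:average} equals $K^{-1}\int_0^K\E\chi(x)\ud x+o(1)$.
\end{proof}

\begin{lemma}\label{lem:stable}
(i) For $\zeta>0$, almost surely, $Y^\zeta$ has no vanishing one-sided limit at a jump time, $N$ and $M$ are finite, and $\int_0^{\cdot}Y^\zeta$ has a unique maximiser.

(ii) Let $Y(x)=\zeta_n-x+W_n(x)$, where $W_n$ is a copy of $W$, and $\zeta_n$ is independent of $W_n$ and takes values in a fixed compact subset of $(0,\infty)$. Fix $K>0$, and let $Q_n(x)=\int_0^x\omega_n\widetilde Y_n$ on $[0,K]$. Suppose that, on some events $\Omega_n$,
\begin{itemize}
\item $Y\le-1$ on $[K,\infty)$;
\item $\widetilde Y_n$ is right-continuous, and it is continuous and strictly decreasing between the jump times of $W_n$;
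\item $\sup_{[0,K]}(|\widetilde Y_n-Y|+|\omega_n-1|)=\op(1)$.
\end{itemize}
Then on $\Omega_n$, outside an event of probability $o(1)$, $\widetilde Y_n$ has no vanishing one-sided limit at a jump time and $Q_n$ has a unique maximiser. On the same event, the triple $(N,M,I)$ defined from $\widetilde Y_n$ and $Q_n$ equals $\Psi(Y)$.
\end{lemma}

\begin{proof}
(i) The one-sided limits at the jump times have densities, and $Y^\zeta(x)\to-\infty$. This gives the first two claims. For the third, condition on everything except the size $v$ of the first jump. The maximum of $\int_0^xY^\zeta$ is a finite convex function of $v$, and each maximiser $x$ provides a subgradient $(x-\Gamma_1)_+$. For almost every $v$ the subgradient is unique. Since the integral is strictly concave on $[0,\Gamma_1]$, the maximiser is then unique.

(ii) Let $r(Y^\zeta)$ be the smallest of the following numbers: $\zeta$, the absolute values of the one-sided limits at the jump times, and the gaps between the maximum of $\int_0^{\cdot}Y^\zeta$ and its other local maxima. By (i), for each $\zeta>0$, almost surely $r(Y^\zeta)>0$ and $r(Y^{\zeta_1})\to r(Y^\zeta)$ as $\zeta_1\to\zeta$. Passing to convergent subsequences shows that $\Pp(r(Y^\zeta)\le\epsilon)\to0$ as $\epsilon\to0$, uniformly on compact subsets of $(0,\infty)$. Hence $1/r(Y)=\Op(1)$.

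On $\Omega_n$, outside an event of probability $o(1)$, $\widetilde Y_n$ and $Y$ therefore have the same strict signs at $0$, at $K$, and on both sides of every jump time in between. They thus have the same sign-changing jumps, and they have zeros in the same intervals between jumps. Corresponding zeros are $\op(1)$ apart, because $Y$ has slope $-1$. This matches the local maximisers of $Q_n$ with those of $\int_0^{\cdot}Y$ and preserves their types. Since $\sup_{[0,K]}|Y|=\Op(1)$, the matched values differ by $\op(1)$. This is less than $r(Y)/2$ with probability tending to one, so the global maximisers are matched as well.
\end{proof}

\begin{thebibliography}{}

\bibitem[Bally and Caramellino(2016)]{BC}
Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. {\em Bernoulli}, 22:2442--2485.

\bibitem[Barbour and Hall(1984)]{BH}
Barbour, A.~D. and Hall, P. (1984). On the rate of Poisson convergence. {\em Math. Proc. Cambridge Philos. Soc.}, 95:473--480.

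\bibitem[Das et~al.(2016)]{Das}
Das, R., Banerjee, M., Nan, B., and Zheng, H. (2016). Fast estimation of regression parameters in a broken-stick model for longitudinal data. {\em J. Amer. Statist. Assoc.}, 111:1132--1143.

\bibitem[Dembo et~al.(2013)]{DDG}
Dembo, A., Ding, J., and Gao, F. (2013). Persistence of iterated partial sums. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:873--884.

\bibitem[Feder(1975)]{Feder}
Feder, P.~I. (1975). On asymptotic distribution theory in segmented regression problems -- identified case. {\em Ann. Statist.}, 3:49--83.

\bibitem[Feller(1971)]{Feller}
Feller, W. (1971). {\em An Introduction to Probability Theory and Its Applications}, volume~II. Wiley, 2nd edition.

\bibitem[Hahn et~al.(2025)]{Hahn}
Hahn, G., Banerjee, M., and Sen, B. (2025). Parameter estimation and inference in a continuous piecewise linear regression model. arXiv:2503.06303.

\bibitem[Hansen(2017)]{Hansen}
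Hansen, B.~E. (2017). Regression kink with an unknown threshold. {\em J. Bus. Econom. Statist.}, 35:228--240.

\bibitem[Hinkley(1969)]{Hinkley}
Hinkley, D.~V. (1969). Inference about the intersection in two-phase regression. {\em Biometrika}, 56:495--504.

\bibitem[Hudson(1966)]{Hudson}
Hudson, D.~J. (1966). Fitting segmented curves whose join points have to be estimated. {\em J. Amer. Statist. Assoc.}, 61:1097--1129.

\bibitem[Koul and Qian(2002)]{Koul}
Koul, H.~L. and Qian, L. (2002). Asymptotics of maximum likelihood estimator in a two-phase linear regression model. {\em J. Statist. Plann. Inference}, 108:99--119.

\bibitem[Launay et~al.(2012)]{Launay}
Launay, T., Philippe, A., and Lamarche, S. (2012). Consistency of the posterior distribution and MLE for piecewise linear regression. arXiv:1203.4753.

\bibitem[Muggeo(2003)]{Muggeo}
Muggeo, V.~M.~R. (2003). Estimating regression models with unknown break-points. {\em Stat. Med.}, 22:3055--3071.

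\bibitem[Reeds(1985)]{Reeds}
Reeds, J.~A. (1985). Asymptotic number of roots of Cauchy location likelihood equations. {\em Ann. Statist.}, 13:775--784.

\bibitem[Sylwester(1965)]{Sylwester}
Sylwester, D.~L. (1965). On maximum likelihood estimation for two-phase linear regression. Technical Report~11, Department of Statistics, Stanford University.

\bibitem[van~der Vaart(1998)]{vdV}
van~der Vaart, A.~W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.

\bibitem[Vysotsky(2008)]{Vysotsky}
Vysotsky, V.~V. (2008). Clustering in a stochastic model of one-dimensional gas. {\em Ann. Appl. Probab.}, 18:1026--1058.

\end{thebibliography}

\end{document}
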